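# Stagewise Weak Gradient Pursuits: Support Recovery from Random Measurements Without an Iteration Limit

Claude

*Autonomous unpublished manuscript*

*Abstract*—Blumensath and Davies showed that a weak greedy algorithm, given random measurements of a fixed $K$-sparse vector in $\mathbb R^N$, is unlikely to select a wrong element during its first $L$ iterations. Their bound deteriorates with $L$ and does not ensure that the whole support is found. We remove $L$ for the gradient update. With weakness parameter $\alpha$, $O(\alpha^{-2}K\log N)$ noiseless Gaussian or Bernoulli measurements suffice for the algorithm to select, with high probability, the whole support and never a wrong element, whatever the non-zero values are. For Gaussian matrices, fixed $\alpha$ and $\log K=o(\log N)$, the leading constant is 2, which is optimal for stagewise selection.

We also show that this guarantee does not extend to the conjugate gradient update without restarts. For Gaussian matrices and stagewise selection with fixed $\alpha<1$, it fails whenever the number of measurements lies between constant multiples of $K\log K$ and $K^2$. All results concern exact arithmetic.

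*Index Terms*—Gradient Pursuit, Stagewise Selection, Support Recovery, Steepest Descent, Conjugate Gradients, Compressed Sensing.

## I. INTRODUCTION

Let $\Phi\in\mathbb R^{M\times N}$ and $x=\Phi y$, where $y$ has a support $\Gamma^*$ of size $K\le M<N$. Greedy algorithms build an estimate of $\Gamma^*$ by adding indices, which are never removed. We say that a run *recovers the support* if it selects every index of $\Gamma^*$ and, however long it continues, no other index.

Tropp and Gilbert [3] proved that Orthogonal Matching Pursuit (OMP) recovers the support of a fixed $y$ from $O(K\log N)$ random measurements. Fletcher and Rangan [4] obtained the asymptotic constant 2 for Gaussian matrices. Gradient Pursuits [2] replace the projection in OMP by one cheap directional step. For these and all other general weak Matching Pursuits, Blumensath and Davies [1, Theorem 6] bound the probability of a wrong selection within $L$ iterations by

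$$4L(N-K)e^{-c\alpha^2M/K}.\tag{1}$$

A Gradient Pursuit can select the same index many times, so one cannot take $L=K$. The recovery statement in [1, Corollary 3] is therefore conditional on the outcome of the run. Linear convergence gives a value of $L$ by which the support is complete, but this value, and with it the required $M$, grows without bound with the dynamic range of $y$.

Guarantees for all iterations follow from the exact recovery condition [5], [1], or from the restricted isometry condition of Hernández and Vera [6, Theorem 2.3]. For Gaussian matrices, both require $M$ of order at least $K^2$. The results of Zhang [7] and Foucart [8] need far fewer measurements, but they use projections and allow wrong selections.

This paper asks whether $L$ can be removed from (1). The answer depends on the update.

- For the gradient update, $L$ can be replaced by $CK^4$ times a logarithmic eigenvalue separation factor (Theorem 3, the main result). For Gaussian and Bernoulli matrices, $M=O(\alpha^{-2}K\log N)$ then suffices. To our knowledge, this is the first support recovery guarantee for this algorithm with $M=o(K^2)$ that depends on neither the iteration count nor the non-zero values.
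- For the stagewise conjugate gradient algorithm with $\alpha<1$ and Gaussian matrices, recovery can fail up to $M$ of order $\alpha^{-2}K^2$ (Theorem 4). So $L$ cannot be removed for the whole class considered in [1].

### A. Paper Overview

Section II defines the algorithms. Section III studies the directions that the gradient takes while the selected set is constant. Section IV derives the recovery results. Longer proofs are in the appendices.

### B. Notation

The columns of $\Phi$ are $\phi_i$. A subscript $\Gamma$ denotes restriction to an index set, with zero padding where needed. We write $G_\Gamma=\Phi_\Gamma^T\Phi_\Gamma$, $A=\Phi_{\Gamma^*}$ and $G=A^TA$. The singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_K$. Unmarked norms are Euclidean or spectral. The positive constants $C,c$ may change from line to line and are absolute unless stated otherwise.

For a symmetric matrix $H$, let $D$ and $\gamma$ be the largest and smallest distances between *distinct* eigenvalues. Put $\Lambda(H)=\log(D/\gamma)$, or $0$ if there is only one eigenvalue. Finally, $\Lambda^*=\max_{\Gamma\subset\Gamma^*}\Lambda(G_\Gamma)$.

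## II. STAGEWISE WEAK GRADIENT PURSUIT

### A. Selection Strategy

Start with $\hat y^{[0]}=0$, $r^{[0]}=x$ and $\Gamma^{[0]}=\emptyset$, and fix $0<\alpha\le1$. Iteration $n$ computes $g^{[n]}=\Phi^Tr^{[n-1]}$. The *candidates* are the indices with

$$|g^{[n]}_i|\ge\alpha\|g^{[n]}\|_\infty .$$

A non-empty set of candidates is united with $\Gamma^{[n-1]}$ to give $\Gamma^{[n]}$. We allow any deterministic measurable rule that looks only at present and past candidates and their inner products. The *stagewise* rule takes all candidates.

### B. Directional Updates

With $\Gamma=\Gamma^{[n]}$, the estimate moves along a direction $d^{[n]}$ supported on $\Gamma$:

$$\hat y^{[n]}=\hat y^{[n-1]}+\mu d^{[n]},\qquad \mu=\frac{\langle g^{[n]},d^{[n]}\rangle}{\|\Phi d^{[n]}\|^2},\qquad r^{[n]}=x-\Phi\hat y^{[n]}.$$

The *gradient update* uses $d^{[n]}=g^{[n]}_\Gamma$. For $n\ge2$, the *conjugate gradient update* adds $\omega d^{[n-1]}$ to this direction, with $\omega$ chosen to make $\Phi d^{[n]}\perp\Phi d^{[n-1]}$. Together with the stagewise rule, the latter is Stagewise Weak Conjugate Gradient Pursuit (SWCGP). A run stops only if the residual is zero.

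## III. DIRECTIONS OF THE GRADIENT

### A. Gradient Update

While $\Gamma$ is constant, the normalised vectors $g_\Gamma$ follow, up to sign, the recursion

$$u_{n+1}=\frac{(H-m_n)u_n}{\beta_n},\qquad m_n=\langle u_n,Hu_n\rangle,\qquad\beta_n=\|(H-m_n)u_n\|,\tag{2}$$

with $H=G_\Gamma$. The sequence ends if $\beta_n=0$. Akaike [9] proved that it approaches a plane; see also Forsythe [10]. The approach can take arbitrarily long, so we need a statement about the whole sequence.

**Theorem 1:** Let $H$ be a symmetric $k\times k$ matrix, $u_0$ a unit vector and $0<\epsilon<1$. There are at most $Ck\epsilon^{-4}(1+\Lambda(H))$ subspaces of dimension at most two such that every $u_n$ is within $\epsilon$ of one of them.

The bound does not depend on $u_0$. The proof is in Appendix I.

### B. Conjugate Gradient Update

Write the Gram matrix of the selected set in its eigenbasis as $H=\operatorname{diag}(\lambda)$. The previous direction $d$ and the present gradient $g$ are orthogonal. They evolve by

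$$d'=g-\frac{\langle g,Hd\rangle}{\langle d,Hd\rangle}d,\qquad g'=g-\mu Hd',\qquad\mu=\frac{\|g\|^2}{\langle d',Hd'\rangle}.\tag{3}$$

After the selected set has grown, this is the conjugate gradient method with a non-standard start, which need not terminate [11], [12]. Let $\mathcal M$ be the manifold of triples $(\lambda,d,g)$ with $0<\lambda_1<\dots<\lambda_K$ and with $d,g\in\mathbb R^K$ non-zero and orthogonal.

**Theorem 2:** Let $K\ge3$. For almost every point of $\mathcal M$, the gradients $g_0=g,g_1,\dots$ generated by (3) are non-zero, and $\{1,\dots,K\}$ has a partition into blocks $B_j$ of size at most two with the following property. For all signs $\varepsilon_j=\pm1$, the vector $\sum_j\varepsilon_jg_{B_j}/\|g\|$ lies in the closure of $\{\pm g_n/\|g_n\|:n\ge0\}$.

The proof is in Appendix II. It reduces (3) to the discrete Neumann system [13] and uses the classical polynomial description of such systems [14].

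## IV. RECOVERY ANALYSIS

### A. Random Matrices

We use two of the admissibility conditions of [3], [1], keeping their labels.

**M1** The columns of $\Phi$ are independent.

**M3** $P\{|\langle\phi_i,w\rangle|>t\}\le2e^{-c_1t^2M}$ for all $i$, all fixed unit vectors $w$ and all $t>0$.

Call $\Phi$ *standard* if the entries of $\sqrt M\Phi$ are i.i.d., centred, subgaussian and of unit variance, and are either integer valued or have a bounded density. Constants in statements about standard matrices may depend on this distribution.

Standard matrices satisfy M1 and M3, with $c_1=1/2$ in the Gaussian and Bernoulli cases. They also satisfy [17, Theorem 4.6.1]

$$P\big\{\max_i|\sigma_i-1|>C(\sqrt K+t)/\sqrt M\big\}\le2e^{-t^2}.\tag{4}$$

**Lemma 1:** If $\Phi$ is standard and $0<\delta<1$, then $P\{\Lambda^*>CK^3\log(N/\delta)\}\le\delta$.

The proof is in Appendix IV.

### B. Analysis of the Gradient Update

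**Theorem 3 (gradient update with random measurements):** Fix a $K$-sparse $y$, let $\Phi$ satisfy M1 and M3, and let $x=\Phi y$. Let $0<\eta<1$, $\sigma>0$ and $\Lambda\ge0$. With the gradient update and any selection rule of subsection II-A, the probability that the support is not recovered is at most

$$C\eta^{-7}K^4(1+\Lambda)(N-K)\,e^{-c_1(1-\eta)^2\sigma^2\alpha^2M/K}+P\{\sigma_K<\sigma\}+P\{\Lambda^*>\Lambda\}.$$

Outside the same exceptional event, $\hat y^{[n]}$ converges linearly to $y$.

The proof is in Appendix III. Taking $\eta=\sigma=1/2$ and using (4) and Lemma 1 gives an unconditional form of [1, Corollary 3] for this update.

**Corollary 1:** Fix a $K$-sparse $y$ and $0<\delta<1$. If $\Phi$ is standard and $M\ge C\alpha^{-2}K\log(N/\delta)$, the gradient update recovers the support with probability at least $1-\delta$.

**Corollary 2:** Let $\Phi$ be standard Gaussian, fix $\alpha$ and $b>0$, and let $M=\lceil b\alpha^{-2}K\log N\rceil$, where $N\to\infty$ and $\log K=o(\log N)$.

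1. If $b>2$, the recovery probability of the gradient update tends to one for every sequence of $K$-sparse signals.
2. If $b<2$ and all non-zero entries equal one, the stagewise rule selects a wrong index in the first iteration with probability tending to one.

*Proof:* For the first claim, take $\sigma=1-\eta$ and $\Lambda=CK^3\log N$. The bound becomes $N^{1-(1-\eta)^4b/2+o(1)}+o(1)$, which tends to zero for small $\eta$.

For the second, $g_i^{[1]}=\|\phi_i\|^2+\langle\phi_i,x-\phi_i\rangle$ on $\Gamma^*$. Since $K\log(2K)/M\to0$, these entries tend to one uniformly in probability. Given $x$, the other entries are independent $\mathcal N(0,\|x\|^2/M)$ variables. As $\|x\|^2/K\to1$, their largest modulus tends in probability to $\alpha\sqrt{2/b}>\alpha$. ∎

### C. Analysis of the Conjugate Gradient Update

Split $\Gamma^*$ into sets $\Gamma_1,\Gamma_2$ of sizes $\lceil K/2\rceil,\lfloor K/2\rfloor$. Let $\mathcal B$ be the box of signals supported on $\Gamma^*$ with

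$$y_i\in\big[\tfrac{1+\alpha}2,1\big]\ \text{ on }\Gamma_1,\qquad y_i\in\tfrac\alpha2\big[\tfrac{1+\alpha}2,1\big]\ \text{ on }\Gamma_2 .$$

**Theorem 4 (SWCGP with random measurements):** There are absolute constants $C_0,c_0,C$ such that the following holds. Let $0<\alpha<1$ and $K\ge3$, let $\Phi$ be standard Gaussian, and suppose

$$C_0\alpha^{-4}(1-\alpha)^{-2}K\log K\le M\le c_0\alpha^{-2}K^2,\qquad M<N.$$

1. For almost every $y\in\mathcal B$, SWCGP selects a wrong index with probability at least $1-C/K$.
2. There is a fixed $(K+1)$-sparse signal for which, with probability at least $1-C/K$, SWCGP selects a wrong index before it has selected all correct ones.

The proof is in Appendix V.

The order $\alpha^{-2}K^2$ is optimal when $\log N=O(K)$. To see this, apply M3 with $t=\alpha/(5\sqrt K)$ to the wrong columns and a $1/2$-net, of size at most $5^K$, of the unit sphere in the range of $A$. If $\sigma_K\ge1/2$ and all these inner products are at most $t$, then every non-zero $r$ in that range satisfies $|\langle\phi_i,r\rangle|\le2t\|r\|<\alpha\|A^Tr\|_\infty$. Thus $M\ge C\alpha^{-2}K(K+\log(N/\delta))$ excludes wrong selections for every update, with probability at least $1-\delta$.

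## V. DISCUSSION AND CONCLUSION

For standard matrices, one gradient step per iteration gives the same order of support recovery guarantee as the projection in OMP. The conjugate gradient step reduces the residual at least as much [1, Theorem 2], but it visits many more directions, and each gives a wrong column another chance to be selected.

Theorem 4 concerns selection and does not say that SWCGP fails to approximate $y$. By (1), the wrong selection may come very late. It can be avoided by setting $\omega=0$ whenever the selected set grows. Ordinary conjugate gradients then minimise the residual on each set $\Gamma$ within $|\Gamma|$ steps, so (1) applies with $L=K(K+1)/2$.

We have not settled plain Matching Pursuit, the conjugate gradient update with $\alpha=1$, or whether the factor $1+\Lambda$ in Theorem 3 is necessary.

## APPENDIX I: PROOF OF THEOREM 1

### A. Prerequisites

We may assume $\beta_0>0$. Work in an eigenbasis with $\lambda_1\le\dots\le\lambda_k$, and put $c_{n,l}=\langle u_n,u_l\rangle$. Then $c_{n,n+1}=0$, and symmetry of $H$ gives

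$$(m_n-m_l)c_{n,l}=\beta_lc_{n,l+1}-\beta_nc_{n+1,l}.\tag{5}$$

Also $\langle u_n,(H-m_{n+1})u_{n+1}\rangle=\beta_n$. Hence $\beta_n\le\beta_{n+1}\le D$, as observed in [9], and $c_{n,n+2}=\beta_n/\beta_{n+1}$. With $\theta_n=\log(\beta_{n+1}/\beta_n)$,

$$\|u_{n+2}-u_n\|^2=2(1-e^{-\theta_n})\le2\theta_n.\tag{6}$$

At most one distinct eigenvalue is at distance less than $\gamma/2$ from $m_n$. So if $\beta_n\le\epsilon\gamma/2$, then $u_n$ is within $\epsilon$ of an eigenspace. Its projection onto that space is a multiple of the projection of $u_0$. Thus $k$ lines cover these $n$.

Put $h=\epsilon^2/128$ and group the remaining $n$ by the value of $\lfloor h^{-1}\log\beta_n\rfloor$. This gives at most $2+(\Lambda(H)+\log(2/\epsilon))/h$ intervals of integers. It suffices to cover each with $5+\pi k/\epsilon$ subspaces.

Fix an interval $[s,t]$, where $t=\infty$ is allowed. Its last four elements, if any, receive one line each. Rescale $H$ so that $\beta_s=1$. Then $1\le\beta_n\le e^h$ on the interval and $\sum_{s\le n<t}\theta_n\le h$.

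### B. The Means Are Almost Two-Periodic

For $s\le n\le t-4$, put $\Theta_n=\theta_n+\dots+\theta_{n+3}$. By (6),

$$|c_{n,n+3}|=|\langle u_n-u_{n+2},u_{n+3}-u_{n+1}\rangle|\le\Theta_n .$$

Equation (5) with $l=n+2$ gives $|m_n-m_{n+2}|\le e^{2h}|c_{n,n+3}|$. With $l=n+3$ it gives

$$(m_n-m_{n+3})c_{n,n+3}=(\beta_{n+3}-\beta_n)+\beta_n(1-c_{n+1,n+3})-\beta_{n+3}(1-c_{n,n+4}).$$

Each of the first two terms lies in $[0,e^h\Theta_n]$, and $0\le1-c_{n,n+4}\le2\Theta_n$ by (6). The right side therefore has modulus at most $2e^h\Theta_n$. Combining these bounds,

$$|m_n-m_{n+2}|\,(1+|m_n-m_{n+3}|)\le4\Theta_n.\tag{7}$$

Let $\bar m_n$ be whichever of $m_s,m_{s+1}$ has an index of the same parity as $n$, and put $\Delta=1+|m_s-m_{s+1}|$. The $\Theta_n$ of one parity sum to at most $2h$. So (7) gives $|m_n-\bar m_n|\le8h$ for $n\le t-2$.

For $n\le t-5$, the second factor in (7) is then at least $\Delta-16h\ge\Delta/2$. Summing (7) again gives

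$$|m_n-\bar m_n|\le\frac{16h}\Delta\le\frac1{8\Delta}\qquad(s\le n\le t-3).\tag{8}$$

### C. Construction of the Planes

Call a coordinate $i$ *left* if $\lambda_i\le\min(m_s,m_{s+1})-1/(4\Delta)$, *right* if $\lambda_i\ge\max(m_s,m_{s+1})+1/(4\Delta)$, and *middle* otherwise. Let $s\le n\le t-4$.

Two steps multiply coordinate $i$ by $(\lambda_i-m_n)(\lambda_i-m_{n+1})/(\beta_n\beta_{n+1})$. Suppose this is positive for a middle coordinate. By (8), one factor of the numerator has modulus at most $3/(8\Delta)$ and the other at most $\Delta$. So every middle multiplier is at most $3/8$. By (6), the middle part of $u_n$ has norm at most $2\sqrt{2h}=\epsilon/4$.

On the left coordinates, the numbers $m_n-\lambda_i$ are positive and non-increasing in $i$. Discard the coordinates that vanish at time $s$, since they stay zero. The left part of $u_n$ then has a fixed sign pattern, up to an overall sign. Let $\xi_n$ be the normalised vector of its absolute values.

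The spherical angles $\psi_j\in[0,\pi/2]$ of $\xi_n$, given by

$$\tan\psi_j=\xi_n(j)/\|(\xi_n(1),\dots,\xi_n(j-1))\|,$$

are non-increasing in $n$. A unit vector is 1-Lipschitz in each spherical angle. Hence the path $(\xi_n)$ has length at most $\pi/2$ times the number of left coordinates. The same argument applies on the right, with the order reversed.

The two paths have combined length at most $\pi k/2$. Cut the time interval into at most $1+\pi k/\epsilon$ pieces on which this length is at most $\epsilon/2$. On each piece, $u_n$ is within $\epsilon/2+\epsilon/4$ of the span of the left and right parts of the first vector of that piece. ∎

## APPENDIX II: PROOF OF THEOREM 2

### A. Prerequisites

Let $R$ be a monic polynomial of degree $2K$ with simple real roots. The set $\{R\le0\}$ consists of $K$ *bands*, separated by $K-1$ *gaps*. Its equilibrium measure is the probability measure on it of least logarithmic energy. Let $\rho_j$ be the mass of band $j$.

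The Riemann surface $w^2=R(z)$ has two points $\infty_\pm$, at which $w\sim\pm z^K$. The points above each closed gap form a circle. Let $\mathbb T$ be the product of these circles, with its elements regarded as divisors. We use two classical facts [15, Ch. 5], [16, Ch. 9 and App. A].

**F1** The $\rho_j$ are real analytic functions of the roots of $R$.

**F2** (Abel's theorem and real Jacobi inversion.) There is a homeomorphism $\mathcal A:\mathbb T\to\mathbb R^{K-1}/\mathbb Z^{K-1}$ such that

$$\mathcal A(\mathcal D')-\mathcal A(\mathcal D)=\tau:=(\rho_1,\ \rho_1+\rho_2,\ \dots,\ \rho_1+\dots+\rho_{K-1})$$

whenever $\mathcal D'-\mathcal D+\infty_+-\infty_-$ is the divisor of a meromorphic function.

### B. An Invariant

A *state* is a pair $(v,p)$ with $\|v\|=1$ and $p\perp v$. To $(d,g)$ attach the state

$$v=\frac g{\|g\|},\qquad p=\frac{\langle v,Hd\rangle}{\langle d,Hd\rangle}\big(Hd-\langle v,Hd\rangle v\big).\tag{9}$$

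Put $a=\langle v,Hv\rangle$ and $q=Hv-av-p$, and scale so that $g=v$. Conjugacy gives $\langle v,Hd'\rangle=1/\mu$, and the part of $Hd'$ orthogonal to $v$ is $q$. Hence $Hd'=q+v/\mu$ and $g'=-\mu q$. If $q\ne0$, the next state is, up to an overall sign,

$$T(v,p)=(q/\|q\|,\ \|q\|v).$$

Define $Q(u,u')=\langle u,(z-H)^{-1}u'\rangle$ and $P(z)=\prod_i(z-\lambda_i)$, and the polynomials

$$U=PQ(v,v),\quad V=P\,(1+2Q(v,p)),\quad W=PQ(p,p),\quad R=V^2-4UW.$$

The determinant formula for a rank two perturbation gives $R=P\tilde P$, where $\tilde P$ is the characteristic polynomial of $H-2(vp^T+pv^T)$. Its roots $E_1\le\dots\le E_K$ are real, and $\sum E_j=\sum\lambda_j$. Both $F=\tilde P-P$ and $V-P$ have degree at most $K-2$.

Let $V_q,W_q$ be defined with $q$ in place of $p$. Since $p+q=(H-a)v$ and $p,q\perp v$,

$$V_q+V=2(z-a)U,\qquad W_q-W=\tfrac12(z-a)(V_q-V).\tag{10}$$

Therefore $V_q^2-4UW_q=R$, which says that $T$ preserves $R$. If $q=0$, it gives $R=P^2$.

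Call a state *generic* if $R$ has simple roots and $\rho_1,\dots,\rho_K$ are linearly independent over $\mathbb Q$. The iteration from a generic state never terminates.

Whenever $R$ has simple roots, band $j$ has endpoints $\lambda_j,E_j$, and $U$ has exactly one root $\nu_j$ in each closed gap. To see this, suppose first that all $v_i\ne0$. Then $U$ has a root in each $(\lambda_j,\lambda_{j+1})$, and $R=V^2\ge0$ there. So no band has two of the $\lambda_i$ as endpoints, and both claims follow by counting. The general case follows by continuity of the roots.

### C. Orbits of Generic States

Let $Y$ be the set of states that have the same $R$ as a given generic state. It is compact, because the spectrum of $H-2(vp^T+pv^T)$ bounds $\|p\|$. Define the continuous map $\pi:Y\to\mathbb T$ by $\pi(v,p)=((\nu_j,V(\nu_j)))_j$.

*The map $\pi$ is a finite covering.* A point of $\mathbb T$ determines the monic polynomial $U$, then $V$ by interpolation of $V-P$, and then $W=(V^2-R)/(4U)$, a polynomial of degree at most $K-1$. Its preimages are the solutions of

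$$v_i^2=\frac{U(\lambda_i)}{P'(\lambda_i)},\qquad2v_ip_i=\frac{V(\lambda_i)}{P'(\lambda_i)},\qquad p_i^2=\frac{W(\lambda_i)}{P'(\lambda_i)}.\tag{11}$$

If all $\nu_j$ are interior to their gaps, the first quotients are positive by interlacing, and the equations are consistent because $R(\lambda_i)=0$. Partial fractions show that a solution is a state in $Y$. So $\pi$ has dense image and, by compactness, is onto.

By (11), each fibre is one orbit of the group of sign changes $(v_i,p_i)\mapsto\pm(v_i,p_i)$. This group acts freely, since $v_i=p_i=0$ would make $\lambda_i$ a double root of $R$. Thus $\pi$ is a covering. The sign changes commute with $T$ and permute the components of $Y$ transitively.

*The orbit is dense in a component.* Let $\mathcal D=\pi(v,p)$ and $\mathcal D'=\pi(T(v,p))$, and let $\iota(z,w)=(z,-w)$. By (10) and $V_q^2-R=4UW_q$, the finite zeros of $w-V_q$ are $\mathcal D'+\iota\mathcal D$. Those of $U$ are $\mathcal D+\iota\mathcal D$. So $(w-V_q)/U$ has divisor $\mathcal D'-\mathcal D+\infty_+-\infty_-$. By F2, $T$ covers the translation by $\tau$.

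Let $Y_0$ be the component of the initial state. Then $TY_0\subset SY_0$ for some sign change $S$, so $T^2Y_0\subset Y_0$. As a connected finite cover of a torus, $Y_0$ is $\mathbb R^{K-1}$ modulo a sublattice of finite index in $\mathbb Z^{K-1}$. On it, $T^2$ is a translation by $2\tau$ plus an integer vector. The numbers $1,\tau_1,\dots,\tau_{K-1}$ are rationally independent. By Kronecker's theorem, forward orbits of $T^2$ are dense in $Y_0$.

*Sign changes that preserve $Y_0$.* Let $B_j$ consist of those $i$ for which $\lambda_i$ is an endpoint of gap $j$. Move $(\nu_j,w_j)$ once round its circle, holding the other points in the interiors of their gaps, and lift this loop to $Y_0$.

By (11), $v_i$ does not vanish if $i\notin B_j$. If $i\in B_j$, it vanishes exactly once, when $\nu_j=\lambda_i$. Near that point $p_i\ne0$ and

$$2v_ip_iP'(\lambda_i)=V(\nu_j)+O(|\nu_j-\lambda_i|)=w_j+O(w_j^2).$$

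So $v_i$ changes sign together with $w_j$. It follows that the sign change on $B_j$ preserves $Y_0$.

The $B_j$ are disjoint and have at most two elements. The remaining indices lie in $\{1,K\}$ and form one more block, whose sign can be set using the overall sign. This proves the conclusion of the theorem for generic states.

### D. Almost Every State Is Generic

Fix signs $s_j$, not all equal. Consider the pairs $(\lambda,E)$ with $\sum_j(E_j-\lambda_j)=0$ and $s_j(E_j-\lambda_j)>0$ whose bands are ordered and disjoint. They form a convex open subset of a hyperplane. Suppose that $\sum_jk_j\rho_j$ vanishes identically on this set, for some integers $k_j$.

Let $J$ be an index set on which both signs occur. Take $\lambda_j=j$. Give the bands outside $J$ length $e^{-1/\epsilon}$, and give those in $J$ lengths of order $\epsilon$ that satisfy the linear constraint.

For band lengths $\ell_j$ and prescribed masses $b_j$, the least energy is $\sum_jb_j^2\log(1/\ell_j)+O(1)$ as $\epsilon\to0$. Hence $\rho$ tends to the uniform distribution on $J$, and $\sum_{j\in J}k_j=0$.

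Comparing a pair $\{i,j\}$ of opposite signs with $\{i,j,l\}$ gives $k_l=0$ for all other $l$. Pairing one such $l$ with $i$ or $j$ then gives $k_i=k_j=0$. By F1, each non-trivial integer relation therefore holds only on a null set.

The discriminant of $P(P+F)$ is a non-zero polynomial in $(\lambda,F)$. So the values of $(\lambda,F)$ that come from non-generic states lie in a null subset of $\mathbb R^{2K-1}$.

To transfer this to $\mathcal M$, consider the analytic map

$$\Psi(\lambda,d,g,t)=\big((\lambda_i+t)_i,\ F(\cdot-t)\big)$$

on the connected manifold $\mathcal M\times\mathbb R$. We show below that its image has an interior point. By Sard's theorem and analyticity, $\Psi$ is then a submersion almost everywhere, so preimages of null sets are null. Translation does not affect genericity, and the theorem follows.

Fix $\lambda^0$ and a unit vector $v$ with no zero entry. The derivative of $p\mapsto F$ at $p=0$ is $p\mapsto4PQ(v,p)$. This is a bijection from $v^\perp$ onto the polynomials of degree at most $K-2$. So every $(\lambda,F)$ near $(\lambda^0,0)$ comes from a state.

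Since $K\ge3$, a non-empty open subset of these pairs has $F\ne0$ and $F(t)=0$ for some $t<\lambda_1$. After translating by $-t$, we have $H$ positive definite, $p\ne0$ and $F(0)=0$. With $[u,u']=\langle u,H^{-1}u'\rangle$, the last equation reads

$$[p,p][v,v]-[v,p]^2=-[v,p].$$

The left side is positive. Set $b=-[v,p]/[v,v]>0$ and $d=H^{-1}(p+bv)$. Then $d\perp v$ and $\langle v,Hd\rangle=\langle d,Hd\rangle=b$. So (9) attaches the state $(v,p)$ to $(d,v)$, and the open subset lies in the image of $\Psi$. ∎

## APPENDIX III: PROOF OF THEOREM 3

Following [3] and [1], consider the *restricted run*, in which the algorithm is given only the columns of $A$. It is independent of the other columns. The actual run coincides with it provided that every non-zero residual $r$ of the restricted run satisfies

$$|\langle\phi_i,r\rangle|<\alpha\|A^Tr\|_\infty\quad\text{for all }i\notin\Gamma^*.\tag{12}$$

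Condition on an $A$ with $\sigma_K\ge\sigma$ and $\Lambda^*\le\Lambda$. The restricted run uses at most $K$ different non-empty sets $\Gamma$. Fix one, and consider the residuals before and after each update that uses it. They have the form

$$r=r_\Gamma^\perp+\Phi_\Gamma G_\Gamma^{-1}\Phi_\Gamma^Tr,$$

where $r_\Gamma^\perp$ is the part of $x$ orthogonal to the range of $\Phi_\Gamma$. The vectors $\Phi_\Gamma^Tr$ are multiples of the members of one sequence (2).

Put $z=\sigma r/\|A^Tr\|$, so that $\|z\|\le1$, and let $\epsilon=\eta/(2\sqrt K)$. We have $\|\Phi_\Gamma G_\Gamma^{-1}\|\le1/\sigma$ and $\|\Phi_\Gamma^Tr\|\le\|A^Tr\|$. Hence $z$ is within $\epsilon$ of a space

$$\operatorname{span}(r_\Gamma^\perp)+\Phi_\Gamma G_\Gamma^{-1}\mathcal P,$$

where $\mathcal P$ is one of the subspaces of Theorem 1. These spaces have dimension at most three and lie in the range of $A$.

Let $\mathcal W$ consist of an orthonormal basis of the range of $A$ and an $\eta/2$-net of the unit sphere of each such space. Each net needs at most $(5/\eta)^3$ points. The set $\mathcal W$ is independent of the wrong columns, and

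$$|\mathcal W|\le K+K\cdot CK\epsilon^{-4}(1+\Lambda)(5/\eta)^3\le C\eta^{-7}K^4(1+\Lambda).$$

Put $t=(1-\eta)\sigma\alpha/\sqrt K$. By M1 and M3, except with probability $2|\mathcal W|(N-K)e^{-c_1t^2M}$, we have $|\langle\phi_i,w\rangle|\le t$ for all $w\in\mathcal W$ and $i\notin\Gamma^*$.

Split $z$ into its projection onto the nearby space and a remainder. Use the net for the projection and the basis for the remainder. This gives

$$|\langle\phi_i,z\rangle|\le\frac t{1-\eta/2}+\epsilon\sqrt K\,t<\frac t{1-\eta}=\frac{\sigma\alpha}{\sqrt K}.$$

Since $\|A^Tr\|\le\sqrt K\|A^Tr\|_\infty$, (12) holds in every iteration.

Finally, $\Gamma^{[n]}$ contains a current candidate, so

$$\|r^{[n]}\|^2\le\|r^{[n-1]}\|^2-\frac{\|g^{[n]}_{\Gamma^{[n]}}\|^2}{\sigma_1^2}\le\Big(1-\frac{\alpha^2\sigma_K^2}{K\sigma_1^2}\Big)\|r^{[n-1]}\|^2 .$$

As $A$ is injective, $\hat y^{[n]}\to y$ linearly. Every index of $\Gamma^*$ is therefore selected after finitely many iterations. ∎

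## APPENDIX IV: PROOF OF LEMMA 1

Put $T=2KM/\delta$. By Markov's inequality, $\operatorname{tr}(MG)\le T$ with probability at least $1-\delta/2$. Let $\Pi_\Gamma$ be the product of the squared differences of the distinct eigenvalues of $MG_\Gamma$. On this event,

$$e^{2\Lambda(G_\Gamma)}\le T^{K^2}/\Pi_\Gamma.\tag{13}$$

For integer entries, $\Pi_\Gamma$ is the discriminant of the minimal polynomial of an integer symmetric matrix. It is a positive integer, and the claim follows.

Now let the entries have density at most $B$, where $B\ge1$. For any non-zero polynomial $f$ in the entries, with integer coefficients and degree at most $m$,

$$P\{|f|<s^m\}\le2Bsm\qquad(0<s\le1).$$

This follows by induction on the number of variables. Factor $f=f_0\prod_{j\le l}(X-z_j)$ in the last variable $X$. The leading coefficient $f_0$ is a non-zero integer polynomial of degree at most $m-l$. Given the other variables, each event $|X-z_j|<s$ has probability at most $2Bs$.

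Since $M\ge K$, the discriminant of the characteristic polynomial of $MG_\Gamma$ is such a polynomial, with $m=2K^2$. It equals $\Pi_\Gamma$ almost surely. Take $s=\delta/(8BK^22^K)$. A union bound gives $\Pi_\Gamma\ge s^{2K^2}$ for all $\Gamma\subset\Gamma^*$, with probability at least $1-\delta/2$. Inserting this in (13) proves the claim. ∎

## APPENDIX V: PROOF OF THEOREM 4

We may assume that $K$ exceeds a large absolute constant. Call an event *likely* if its probability is at least $1-C/K$. We first study the restricted run, as in Appendix III.

### A. The First Two Iterations

Put $E=G-I$ and $\chi=\sqrt{K\log K/M}$, and define

$$d=(Gy)_{\Gamma_1},\qquad\mu=\|d\|^2/\langle d,Gd\rangle,\qquad g=Gy-\mu Gd.$$

By (4), it is likely that $\|E\|\le C\sqrt{K/M}\le1/2$.

Let $y^{(l)}$ be $y$ with entry $l$ set to zero. Then $(Ey^{(l)})_l=\langle\phi_l,Ay^{(l)}\rangle$ is an inner product of independent vectors, and $\|y-y^{(l)}\|\le1$. Gaussian tails and a union bound over $l$ show that $\|Ey\|_\infty\le C\chi$ is likely.

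The vector $d^{(l)}=(Gy^{(l)})_{\Gamma_1\setminus\{l\}}$ also has zero $l$th entry and does not depend on $\phi_l$. Moreover, $\|d-d^{(l)}\|\le\|G\|+\|Gy\|_\infty\le C$. The same argument shows that $\|Ed\|_\infty\le C\chi$ is likely.

Now $g-y_{\Gamma_2}=(Ey)_{\Gamma_2}+(1-\mu)d-\mu Ed$ and $|1-\mu|\le2\|E\|$. Hence

$$\|Gy-y\|_\infty\le C\chi,\qquad\|g-y_{\Gamma_2}\|_\infty\le C\chi,\qquad\|g-y_{\Gamma_2}\|\le CK/\sqrt M.$$

For large $C_0$ we have $C\chi<\alpha^2(1-\alpha)/8$. By the definition of $\mathcal B$, the first iteration selects exactly $\Gamma_1$ and the second adds all of $\Gamma_2$. From then on, the restricted run is (3), started at $(d,g)$.

With $v=g/\|g\|$ and $v^0=y_{\Gamma_2}/\|y_{\Gamma_2}\|$, we also have

$$\kappa:=\|v-v^0\|\le C\alpha^{-1}\sqrt{K/M}\le1/\sqrt{\log K}.\tag{14}$$

### B. Application of Theorem 2

Write $G=OHO^T$, where $H=\operatorname{diag}(\lambda)$, $\lambda$ has a density, and $O$ is Haar distributed and independent of $\lambda$. Temporarily draw $y$ uniformly from $\mathcal B$, and put $b=Gy$.

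The law of $(\lambda,O,b)$ is absolutely continuous with respect to the law in which $b$ is an independent standard Gaussian vector. Under the latter law, $(\hat d,\hat e)=(O^Tb_{\Gamma_1},O^Tb_{\Gamma_2})$ is a uniform orthonormal pair multiplied by independent lengths that have densities. So $(\lambda,\hat d,\hat e)$ has a density on $\mathcal M$.

For fixed $(\lambda,\hat d)$, the map $\hat e\mapsto O^Tg=\hat e+(\hat d-\mu H\hat d)$ is a translation of $\hat d^\perp$. Hence $(\lambda,O^Td,O^Tg)$ also has a density. By Fubini's theorem, for almost every $y\in\mathcal B$ the conclusion of Theorem 2 holds almost surely. Fix such a $y$.

Let $v_j$ now denote the projection of $v$ onto the eigenvectors in block $B_j$. Let $a_l=((v_j)_l)_j$ collect the $l$th coordinates of these projections.

The rows of $O$ and the vector $O^Tv^0$ are uniform on the sphere. By concentration on the sphere [17, Ch. 5], it is likely that they all have $\ell_8$ norm at most $CK^{-3/8}$, and that $\max|O_{li}|\le C\sqrt{\log K/K}$. Split $v=v^0+(v-v^0)$ and recall that blocks have size at most two. Hölder's inequality and (14) give

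$$\|a_l\|_2\le\frac C{\sqrt K},\qquad\|a_l\|_4\le CK^{-3/4}+C\kappa\sqrt{\frac{\log K}K},\qquad\sum_j\|v_j\|\ge c\sqrt K.\tag{15}$$

For the last bound we used $\|u\|_1\ge\|u\|_4^{-2}$ for unit vectors $u$.

Condition on an $A$ for which all these events hold, and let $\phi$ be a wrong column. The variables $\zeta_j=\sqrt M\langle\phi,AG^{-1}v_j\rangle$ are independent centred Gaussians, because the $v_j$ lie in orthogonal invariant subspaces of $G$. Their variances lie between $\|v_j\|^2/2$ and $2\|v_j\|^2$.

Each residual equals $AG^{-1}$ times its gradient. By Theorem 2, $\phi$ therefore violates (12) in some iteration if there are signs $\varepsilon$ with

$$\langle\varepsilon,\zeta\rangle>\alpha\sqrt M\max_l|\langle a_l,\varepsilon\rangle|.\tag{16}$$

### C. Choice of the Signs

Suppose first that $\alpha^2M\le K^{7/4}$, and take $\varepsilon_j=\operatorname{sign}\zeta_j$. By (15) and Chebyshev's inequality, it is likely that the left side of (16) is at least $c\sqrt K$. By Hoeffding's inequality, it is likely that the right side is at most $CK^{3/8}\sqrt{\log K}$. So (16) holds.

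Suppose now that $\alpha^2M>K^{7/4}$. Then (14) and (15) give $\|a_l\|_4\le CK^{-3/4}$. Since $\sum_j\|v_j\|^2=1$, (15) also gives a set $J$ of at least $cK$ blocks with $\|v_j\|\ge c/\sqrt K$. Consider

$$\mathcal K=\{e\in[-1,1]^J:\ |\langle a_l,e\rangle|\le\|a_l\|_2\text{ for all }l\}.$$

Šidák's inequality [18] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $\operatorname{vol}\mathcal K\ge(2/3)^{2K}$.

Urysohn's inequality [19] gives $\mathbb E\max_{e\in\mathcal C}\langle e,\xi\rangle\ge cn(\operatorname{vol}\mathcal C)^{1/n}$ for a convex body $\mathcal C\subset\mathbb R^n$ and a standard Gaussian $\xi$. Apply it to $\mathcal K$, with coordinates scaled by the standard deviations of the $\zeta_j$. This yields $\mathbb E\max_{e\in\mathcal K}\langle e,\zeta\rangle\ge c\sqrt K$.

This maximum and $\|\zeta\|$ are $\sqrt2$-Lipschitz functions of the standardised variables, and $\mathbb E\|\zeta\|^2\le2$. By Gaussian concentration, it is likely that $\|\zeta\|\le K^{1/8}$ and that some $e\in\mathcal K$ has $\langle e,\zeta\rangle\ge c\sqrt K$. Extend $e$ by zero outside $J$.

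We round $e$ by partial colouring, as in Spencer's theorem [20]. The following is [21, Theorem 4], with its tolerance sent to zero. Given $m$ vectors $a\in\mathbb R^k$, a point $e\in[-1,1]^k$ and $h\ge0$ with $m\exp(-h^2/16)\le k/16$, there is $e'\in[-1,1]^k$ with at least $k/2$ entries equal to $\pm1$ and with $|\langle a,e'-e\rangle|\le h\|a\|_2$ for each $a$.

Apply this repeatedly to the entries that are not yet $\pm1$, using the $K+1$ vectors $a_1,\dots,a_K,\zeta$. With $k$ entries left, the error for a vector $a$ is at most $4\sqrt{\log(32K/k)}\,k^{1/4}\|a\|_4$. Since $k$ at least halves each time, we end with signs $\varepsilon$ such that $|\langle a,\varepsilon-e\rangle|\le CK^{1/4}\|a\|_4$. Thus

$$\langle\varepsilon,\zeta\rangle\ge c\sqrt K-CK^{3/8},\qquad\max_l|\langle a_l,\varepsilon\rangle|\le C/\sqrt K.$$

For small $c_0$, this proves (16).

For $i\notin\Gamma^*$, let $n_i$ be the first iteration of the restricted run in which $\phi_i$ violates (12). We have shown that $P\{n_i<\infty\mid A\}\ge1-C/K$. The actual run follows the restricted run until iteration $n_*=\min_in_i$, in which it selects a wrong index. This proves part 1.

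### D. Failure Before the Support Is Complete

Given $A$, the $n_i$ are i.i.d. Since $\|A^Tr\|_\infty\ge\|r\|/\sqrt{2K}$, each finite value has probability at most $2e^{-\alpha^2M/(4K)}\le1/K$. So there is $\bar n$ with $1/K\le P\{n_i\le\bar n\mid A\}\le2/K$.

Fix $i_0\notin\Gamma^*$. As $N-K-1\ge K\log K$, it is likely that $n_*\le\bar n<n_{i_0}$.

On this event, the comparisons that determine the selected sets before iteration $n_*$ are strict. So is the exclusion of $i_0$ in iteration $n_*$, and, almost surely, the selection of another wrong index in that iteration. For fixed selected sets, the updates are continuous in $x$.

All these comparisons therefore persist when entry $i_0$ of $y$ is changed from zero to any $t\in(0,t_0(\Phi))$, where $t_0(\Phi)>0$. Choose a deterministic $t>0$ so small that the restriction $t<t_0(\Phi)$ costs probability at most $1/K$. For the resulting $(K+1)$-sparse signal, it is likely that a wrong index is selected while the correct index $i_0$ is still missing. ∎

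## REFERENCES

[1] T. Blumensath and M. E. Davies, "Stagewise weak gradient pursuits. Part II: Theoretical properties," preprint. See also "Stagewise weak gradient pursuits," *IEEE Trans. Signal Process.*, vol. 57, pp. 4333–4346, 2009. Theorem numbers refer to the preprint.

[2] T. Blumensath and M. E. Davies, "Gradient pursuits," *IEEE Trans. Signal Process.*, vol. 56, pp. 2370–2382, 2008.

[3] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[5] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, pp. 2231–2242, 2004.

[6] E. Hernández and D. Vera, "Greedy type algorithms for RIP matrices. A study of two selection rules," arXiv:1305.6954, 2013.

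[7] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] S. Foucart, "Stability and robustness of weak orthogonal matching pursuits," in *Recent Advances in Harmonic Analysis and Applications*. Springer, 2013.

[9] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Ann. Inst. Statist. Math.*, vol. 11, 1959.

[10] G. E. Forsythe, "On the asymptotic directions of the s-dimensional optimum gradient method," *Numer. Math.*, vol. 11, 1968.

[11] H. Crowder and P. Wolfe, "Linear convergence of the conjugate gradient method," *IBM J. Res. Develop.*, vol. 16, pp. 431–433, 1972.

[12] M. J. D. Powell, "Some convergence properties of the conjugate gradient method," *Math. Program.*, vol. 11, 1976.

[13] O. Ragnisco, "A discrete Neumann system," *Phys. Lett. A*, vol. 167, 1992.

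[14] D. Mumford, *Tata Lectures on Theta II*. Birkhäuser, 1984.

[15] B. Simon, *Szegő's Theorem and Its Descendants*. Princeton University Press, 2011.

[16] G. Teschl, *Jacobi Operators and Completely Integrable Nonlinear Lattices*. American Mathematical Society, 2000.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[19] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[20] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, pp. 679–706, 1985.

[21] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, 2015. Theorem numbers refer to arXiv:1203.5747.
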